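# NONPARAMETRIC IDENTIFICATION OF PREFERENCES FROM PRECAUTIONARY SAVING

Claude

*Autonomous unpublished manuscript*

We study nonparametric identification of the discount factor and marginal utility in the standard income fluctuation model, in which an impatient household faces a constant positive interest rate and cannot borrow. In this model the Perron–Frobenius solution of the Euler equation is not the true one. Let log income be a transitory shock plus an AR(1) process whose innovations have a positive density, and let wealth have full support. If the autoregressive coefficient is positive, we prove that wealth and two consecutive observations of consumption identify both the discount factor and marginal utility. Marginal utility need only be continuous and strictly decreasing to zero. If the coefficient is zero and the marginal utility of income has a finite mean, every impatient discount factor generates exactly the same behavior with a suitable utility function. Under further conditions, we extend the positive result to comparisons of safer and riskier households and to heterogeneous discount factors. When riskless consumption paths are also observed and densities are Lipschitz, we obtain a root-$n$ estimator of the discount factor.

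## 1. INTRODUCTION

Much of quantitative macroeconomics rests on the income fluctuation model of Bewley (1977), Deaton (1991), Huggett (1993), Aiyagari (1994) and Carroll (1997). Its preferences are almost always estimated under power utility. Impatience lowers saving and prudence raises it, so one may suspect that only the functional form tells them apart. This paper asks whether the data can do so.

Let $C_t$ be consumption, $A_t\ge0$ end-of-period assets, $R>1$ the constant gross return, $b$ the discount factor and $g$ marginal utility. Households that save satisfy

$$bR\,E[g(C_{t+1})\mid C_t,A_t]=g(C_t)\quad\text{a.s. on }\{A_t>0\}.\tag{1}$$

As usual, households are impatient: $bR<1$.

Escanciano, Hoderlein, Lewbel, Linton and Srisuma (2021), henceforth EHLLS, identify Euler equations by showing that a compact positive operator has only one positive eigenfunction. That argument cannot recover preferences here. Whatever the data, $g\equiv1$ and $b=1/R$ solve (1), so a uniqueness theorem on a space containing the constants must return this pair. Indeed, with a constant return and a nonnegative kernel, the matrix defining the EHLLS estimator has all row sums equal to $R$. The estimator then reports risk neutrality in every sample.

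This does not contradict their theorem, whose assumptions fail in this model. Taking expectations in the Euler equation shows that in a stationary economy with $bR<1$, either the constraint binds or marginal utility has an infinite mean. A different argument is needed, and it cannot use variation in returns, because there is none.

We show that the answer depends on the persistence of income. Suppose log income is a transitory shock plus an AR(1) process with coefficient $\rho\in[0,1]$ and a positive innovation density, and that wealth has full support.

If $\rho=0$ and the marginal utility of income has a finite mean, the data say nothing about $b$. Every $b<1/R$, combined with infinitely many utility functions, generates the same consumption function. Theorem 1 gives the identified set in closed form.

If $\rho>0$, however small, the distribution of $(C_t,A_t,C_{t+1})$ point identifies $b$ and $g$. This is our main result, Theorem 3. It needs no income data, no knowledge of the shock distributions, and no compactness, completeness or stationarity assumption. To our knowledge, it is the first nonparametric identification theorem for preferences in this model.

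The proof has two steps. First, households with almost no risk reveal that $g$ is multiplied by $1/(bR)$ along an observable map. Any other solution must then be a power of the true $g$ times a function that is periodic under this map. Second, periodicity makes the state space compact, so the periodic factor attains its extremes. At an extreme, Jensen's inequality for households that do face risk allows only the powers zero and one. The power zero is the Perron–Frobenius solution, and the power one is the truth.

The first step uses a limit of households with poor income prospects. We give two results that avoid it. With normal innovations, any bracket of persistent income identifies $b$. Without any income model, it is enough that one group bears uniformly less marginal utility risk than another. We also treat heterogeneous discount factors, and we give an estimator for the case where riskless consumption paths are observed.

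Section 2 reviews related work, and Section 3 contains the identification results. Sections 4 and 5 present the estimator and its asymptotic theory. Section 6 concludes. Proofs are in the Appendix.

## 2. LITERATURE REVIEW

The closest work is EHLLS. Related positive eigenfunction arguments appear in Hansen and Scheinkman (2009), Chen et al. (2014) and Christensen (2015). It is known that positive eigenfunctions need not be unique without compactness or recurrence; see Borovička, Hansen and Scheinkman (2016) and Walden (2017). Those papers study when a distinguished eigenfunction can be recovered. Our object is a different eigenfunction, associated with an eigenvalue above the Perron root.

Levy and Schiraldi (2021) and Bruneel-Zupanc (2025) identify preferences in models that add a discrete choice and unobserved shocks. The latter adapts the EHLLS argument. Tryphonides (2021) allows borrowing constraints and obtains bounds under parametric utility. Cox, Hobson and Obłój (2014) and Cao, Wu and Xu (2024) study inverse consumption and investment problems in continuous time. Theorem 1 is a continuous choice counterpart of the nonidentification result of Magnac and Thesmar (2002). In Theorem 3, assets play the role that excluded variables play in Abbring and Daljord (2020).

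The economic idea that differences in risk are informative about preferences is old. Dynan (1993) uses it in a second-order approximation to the Euler equation, an approach criticized by Carroll (2001). Gourinchas and Parker (2002) use it in a parametric structural model, and Fuchs-Schündeln and Schündeln (2005) compare civil servants with other workers. Restricting the Euler equation to savers follows Zeldes (1989).

We also borrow several techniques. Iterating an observable map to compare values of an unknown function is the device of Torgovitsky (2015) and D'Haultfœuille and Février (2015). Log-convexity of the spectral radius is due to Kingman (1961). Our treatment of heterogeneity uses the quantile argument of Matzkin (2003). The analysis of the household problem follows Li and Stachurski (2014) and Ma, Stachurski and Toda (2020). We repeat what we need because our income process need not satisfy their assumptions.

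## 3. IDENTIFICATION

A household with cash on hand $X_t$ maximizes expected discounted utility subject to

$$A_t=X_t-C_t\ge0,\qquad X_{t+1}=RA_t+Y_{t+1},$$

where $R>1$ is known. Let $\mathcal G$ be the set of continuous, strictly decreasing functions $g:(0,\infty)\to(0,\infty)$ with $g(\infty)=0$ and $g(1)=1$. The parameter space is $\Theta=\mathcal G\times(0,1/R)$. We write $\beta=bR$ and $\beta_0=b_0R$.

**Assumption Y.** $\log Y_t=Z_t+\varepsilon_t$ and $Z_t=\rho Z_{t-1}+\eta_t$, with $\rho\in[0,1]$. The shocks $\eta_t$ and $\varepsilon_t$ are i.i.d., mutually independent, and independent of the past. The density of $\eta_t$ exists and is positive on $\mathbb R$.

The distribution of $\varepsilon_t$ is unrestricted. Aiyagari's AR(1) specification has $\varepsilon_t=0$, and the permanent–transitory specification has $\rho=1$. A guaranteed minimum income is covered by measuring income and consumption net of it.

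**Assumption S.** The household observes $Z_t$ and has preferences $(g_0,b_0)\in\Theta$. Its consumption is $C_t=\chi(X_t,Z_t)$, where $\chi$ is the limit of the optimal finite-horizon consumption functions.

Lemma A1 shows that this limit exists and satisfies the Kuhn–Tucker conditions.

**Assumption W.** The support of $A_{t-1}$ is $[0,\infty)$.

By Lemma A3, every stationary distribution satisfies Assumption W if $\varepsilon_t$ has full support. The same is true if $\rho<1$ and relative risk aversion is bounded away from zero.

**Definition 1.** *Given the distribution of $(C_t,A_t,C_{t+1})$, the identified set $\Theta_0$ consists of all $(g,b)\in\Theta$ that satisfy (1).*

### 3.1. Independent Income

When $\rho=0$, $\chi$ depends on $x$ alone. Define $Qh(x)=E\,h(R(x-\chi(x))+Y)$.

**THEOREM 1.** *Let Assumptions Y, S and W hold with $\rho=0$ and $Eg_0(Y)<\infty$. There is $x^*\in(0,\infty)$ such that $\chi(x)=x$ exactly when $x\le x^*$. The set $\Theta_0$ consists of the pairs $(g,b)$ with $b\in(0,1/R)$ and*

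$$g(\chi(x))=\sum_{k=0}^\infty(bR)^kQ^k\lambda(x).\tag{2}$$

*Here $\lambda$ is any continuous function that is strictly decreasing on $(0,x^*]$, vanishes on $[x^*,\infty)$, has $E\lambda(Y)<\infty$, and is scaled so that $g(1)=1$. Every element of $\Theta_0$ generates the consumption function $\chi$.*

Equation (2) writes marginal utility as a discounted sum of future Lagrange multipliers. Behavior reveals where the multiplier is positive, but not its size or how it is discounted. Since the whole consumption function is unchanged, longer panels and income data do not help.

### 3.2. Safe and Risky Households

The next result does not refer to an income process.

**Definition 2.** *A transition is a pair $(c,P)$, where $c>0$ is the current consumption of a saver and $P$ is the conditional distribution of next period's consumption $C'$, with support bounded away from zero. A pair $(g,b)$ solves a family $\mathcal P$ of transitions if $g(c)=bR\int g\,dP$ for every $(c,P)\in\mathcal P$.*

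Call $(c,P)$ a *limit* of $\mathcal P$ if there are $(c_n,P_n)\in\mathcal P$ with $c_n\to c$, $P_n\to P$ weakly, and supports uniformly bounded away from zero. A solution of $\mathcal P$ in $\Theta$ also solves its limits. Fix $\underline c\ge0$.

**Assumption V.** For every $c'>\underline c$, some limit $(c,P)$ of $\mathcal P$ has $P$ concentrated at $c'$.

**Assumption N.** For every sufficiently large $c$, $\mathcal P$ contains a transition $(c,P)$ such that the support of $P$ is a nondegenerate interval contained in $(\underline c,\infty)$.

Assumption V requires risk to vanish for one period only. The household may still face risk later on.

**THEOREM 2.** *Let Assumptions V and N hold. If $(g_0,b_0)\in\Theta$ and $(g,b)\in\Theta$ both solve $\mathcal P$, then $b=b_0$ and $g$ is proportional to $g_0$ on $(\underline c,\infty)$.*

### 3.3. Persistent Income

**THEOREM 3.** *Let Assumptions Y, S and W hold with $\rho>0$.*

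*(i) $\Theta_0=\{(g_0,b_0)\}$.*

*(ii) Suppose also that $\eta_t$ is normal. Let $I$ be any nonempty bounded open interval, and put $a_0=\exp(\sup I+\inf\operatorname{supp}\varepsilon_t)$. If $(g,b)\in\Theta$ satisfies (1) on $\{A_t>0,\ Z_t\in I\}$, then $b=b_0$ and $g$ is proportional to $g_0$ on $(Ra_0,\infty)$. In particular, $g=g_0$ if $\varepsilon_t$ is unbounded below.*

With persistent income, a given level of consumption is chosen both by households with high earnings and few assets and by households with low earnings and many assets. The latter face less risk. With independent income, consumption determines the assets of a saver, so no such comparison is available.

Part (i) uses the limit $Z_t\to-\infty$. Part (ii) shows that, under normality, the Euler equation is not needed in that tail. Its proof uses analytic continuation, so it is a statement about populations and carries no claim of stability.

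### 3.4. Ordered Risk

Identification does not require that risk vanish. For a transition $(c,P)$, define the innovation in true marginal utility,

$$M=\beta_0\,g_0(C')/g_0(c),\qquad EM=1.\tag{3}$$

Write $\le_{cx}$ for the convex order.

**Assumption O.** There are a constant $K$ and random variables $M_-\le_{cx}M_+$ with values in $(0,K]$, mean one and different distributions, such that the following holds. For every sufficiently large $c$, $\mathcal P$ contains a transition from $c$ with $M\le_{cx}M_-$, and another with $M_+\le_{cx}M$ and $M\le K$.

**THEOREM 4.** *Let $(g_0,b_0)\in\Theta$ and $(g,b)\in\Theta$ solve $\mathcal P$, and let Assumption O hold.*

*(i) Then $b=b_0$.*

*(ii) Suppose also that there is $\iota>0$ with the following property. For every $c>0$, $\mathcal P$ contains a transition from $c$ with $M\le K$ for which the law of $\log M$ dominates $\iota$ times Lebesgue measure on $[-\iota,\iota]$. Then $g=g_0$.*

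The gap between $M_-$ and $M_+$ may be arbitrarily small. Unlike the assumptions of Theorem 3, however, Assumption O restricts an endogenous object.

### 3.5. Heterogeneous Discount Factors

Now let households share $g_0$ but have fixed, unobserved discount factors $B\in(0,1/R)$. The joint distribution of $(B,A_{t-1},Z_{t-1})$ is unrestricted, so patient households may be wealthier.

**THEOREM 5.** *Let Assumptions Y and S hold for every household, with a known common income process and shocks at $t$ independent of $(B,A_{t-1},Z_{t-1})$. Suppose that $\rho>0$, that $\varepsilon_t$ has support $\mathbb R$, and that zero is in the support of $A_{t-1}$. Then the distribution of $(A_{t-1},Z_{t-1},X_t,Z_t,C_t)$ identifies $g_0$ and the joint distribution of $(B,A_{t-1},Z_{t-1})$.*

## 4. ESTIMATION

We return to a common $b_0$. Suppose that Assumption V holds because some observed savers have riskless consumption. They satisfy $C=S(C')$ without error, where

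$$S(c')=g_0^{-1}(\beta_0g_0(c')),\qquad c'>\underline c.\tag{4}$$

We therefore treat the increasing map $S$ as known. It does not by itself identify $b_0$, since $(g_0^\theta,\beta_0^\theta)$ gives the same $S$ for every $\theta>0$.

Fix $d>\underline c$ and let $D=[d,S(d))$. Consider savers who face risk and have $C\in D$ and $C'>\underline c$. Each $C'$ can be written uniquely as $S^N(F)$, with $F\in D$ and $N$ an integer. Put $L=-(N+1)$ and $\kappa_0=-\log\beta_0>0$. By (4), $\beta_0g_0(C')=e^{\kappa_0L}g_0(F)$. The Euler equation therefore becomes

$$T_{\kappa_0}g_0=g_0\ \text{ on }D,\qquad T_\kappa h(c)=E[e^{\kappa L}h(F)\mid C=c].\tag{5}$$

This is an equation of the EHLLS type on a bounded interval, with the artificial return $e^{\kappa L}$. Let $r(\kappa)$ be the spectral radius of $T_\kappa$ on $L^2(P_C)$, where $P_C$ is the law of $C$.

**Assumption E.** The map $S$ is known and (5) holds. The variable $L$ takes finitely many values. For each value $l$, the density $p(c,f,l)$ of $(C,F)$ on $\{L=l\}$ is Lipschitz on $D\times D$. The sum $\sum_lp(c,f,l)$ is bounded away from zero.

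**THEOREM 6.** *Under Assumption E, $\log r$ is convex and has exactly two zeros, $0$ and $\kappa_0$. The corresponding positive eigenfunctions are $1$ and $g_0$, up to scale.*

The Perron–Frobenius solution of (1) is thus the first root, and true preferences are the second.

Given an i.i.d. sample $(C_i,C_i')_{i=1}^n$, divide $D$ into $J$ equal cells $D_1,\dots,D_J$. Form the $J\times J$ matrix

$$\hat T_\kappa(j,k)=\frac{\sum_i1\{C_i\in D_j,\ F_i\in D_k\}\,e^{\kappa L_i}}{\sum_i1\{C_i\in D_j\}}.$$

Let $\hat\kappa$ be the positive value at which its spectral radius $\hat r(\kappa)$ equals one, and set $\hat b=e^{-\hat\kappa}/R$. Let $\hat g$ be the Perron vector of $\hat T_{\hat\kappa}$, viewed as a step function on $D$. From here on we normalize $\hat g$ and $g_0$ to integrate to one over $D$. The relation $\hat g(S(c))=e^{-\hat\kappa}\hat g(c)$ extends $\hat g$ outside $D$.

## 5. ASYMPTOTIC THEORY

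Let $s>0$ be the eigenfunction of the adjoint of $T_{\kappa_0}$ with eigenvalue one, and put $\omega=s(C)g_0(C)$. Recall $M$ from (3).

**THEOREM 7.** *Let Assumption E hold and let $J$ be of exact order $n^{1/3}$. With probability tending to one, $\hat\kappa$ exists and is unique. Moreover, $\|\hat g-g_0\|_{L^2(P_C)}=O_P(n^{-1/3})$ and*

$$\sqrt n(\hat b-b_0)\xrightarrow{d}N\!\left(0,\ b_0^2\kappa_0^2\,\frac{E[\omega^2(M-1)^2]}{(E[\omega M\log M])^2}\right).$$

The denominator involves a weighted entropy of the innovation in marginal utility. It is positive because consumption is risky. In this sense, consumption risk takes the place of interest rate variation as the source of information about time preference.

## 6. CONCLUSIONS

In the income fluctuation model, positivity of marginal utility does not single out the true solution of the Euler equation. Under our support and moment conditions, independent income leaves the discount factor completely unidentified. Any positive persistence in AR(1) income identifies both the discount factor and the utility function, even though the interest rate never moves.

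Our results have three limits. Theorem 3 does not cover finite-state income chains. The rates in Theorem 7 require observed riskless consumption paths, and we claim no rates under the assumptions of Theorem 3 alone. Finally, we assume throughout that consumption is measured without error.

## APPENDIX

## A. THE HOUSEHOLD PROBLEM

Fix $(g,b)\in\Theta$ and let Assumption Y hold. Let $\mathcal C$ be the set of functions $\chi(x,z)$ such that $(1-1/R)x\le\chi\le x$, $\chi$ is nondecreasing in $x$ and $z$, and $x-\chi$ is nondecreasing in $x$. These functions are 1-Lipschitz in $x$. For $\chi\in\mathcal C$ and $a\ge0$, put

$$C'_\chi(a,z)=\chi(Ra+e^{\rho z+\eta+\varepsilon},\ \rho z+\eta),\qquad\Psi_\chi(a,z)=\beta Eg(C'_\chi(a,z)).$$

The function $\Psi_\chi$ is nonincreasing in both arguments, and continuous in $a$ as a map into $(0,\infty]$. For $a>0$,

$$C'_\chi(a,z)\ge(R-1)a,\qquad\Psi_\chi(a,z)\le\beta g((R-1)a).\tag{A.1}$$

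Define

$$\mathcal K\chi(x,z)=\max\{c\in(0,x]:g(c)\ge\Psi_\chi(x-c,z)\}.\tag{A.2}$$

The difference $g(c)-\Psi_\chi(x-c,z)$ is continuous and strictly decreasing in $c$. By (A.1), it is positive at $c=(1-1/R)x$. Hence $\mathcal K\chi(x,z)$ is the unique solution of the Kuhn–Tucker condition: $g(c)\ge\Psi_\chi(x-c,z)$, with equality if $c<x$. The optimal finite-horizon consumption functions are $\chi_0(x,z)=x$ and $\chi_{n+1}=\mathcal K\chi_n$.

**LEMMA A1.** *The $\chi_n$ decrease to a fixed point $\chi\in\mathcal C$ of $\mathcal K$, which is continuous and is nonincreasing in $b$. Write $\Psi=\Psi_\chi$ and $C'=C'_\chi$. For $a>0$, the function $C(a,z)=g^{-1}(\Psi(a,z))$ is continuous and exceeds $(R-1)a$. A household in state $z$ saves $a$ exactly when $x=a+C(a,z)$. If $\rho>0$, then $C$ is strictly increasing in $z$. If $\rho=0$, then $\chi$ depends only on $x$ and is strictly increasing.*

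**Proof.** By (A.2), $\mathcal K\chi$ is nondecreasing in $x$, $z$ and $\chi$, and nonincreasing in $b$. Saving is the least $a\in[0,x)$ with $g(x-a)\ge\Psi_\chi(a,z)$, so it is nondecreasing in $x$. Thus $\mathcal K$ maps $\mathcal C$ into itself. Since $\chi_1\le\chi_0$, the $\chi_n$ decrease to some $\chi\in\mathcal C$, which is nonincreasing in $b$ and satisfies $\mathcal K\chi\le\chi$. Also $\chi\le\chi_{n+1}$ gives $g(\chi)\ge\Psi_{\chi_n}(x-\chi,z)$ for all $n$. Monotone convergence then gives $\chi\le\mathcal K\chi$.

For $a>0$, $\Psi(a,z)$ is the integral of a bounded function against the density of $\eta$ shifted by $\rho z$. It is therefore continuous in $z$. It is also monotone and continuous in $a$, hence jointly continuous. For $c<x$, the sign of $\chi(x,z)-c$ is that of $g(c)-\Psi(x-c,z)$. So $\chi$ is continuous in $z$, and hence jointly continuous. The first claims about $C$ follow from (A.1) and the Kuhn–Tucker condition.

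Let $\rho>0$, and suppose $\Psi(a,z)=\Psi(a,z')$ with $z<z'$. Then $C'(a,z)=C'(a,z')$ a.s. For some value of $\varepsilon$, the continuous nondecreasing function $w\mapsto\chi(Ra+e^{w+\varepsilon},w)$ is therefore periodic, and so constant. This is impossible because it is unbounded.

If $\rho=0$, then $\Psi$, and hence $\chi$, does not depend on $z$. Suppose $\chi(x)=\chi(x')$ with $x<x'$. The two levels of saving satisfy $a<a'$, and the Kuhn–Tucker condition gives $\Psi(a)=\Psi(a')$. Then $\chi(Ra+y)=\chi(Ra'+y)$ for all $y>0$, which again contradicts unboundedness. □

From now on, $\chi$, $\Psi$, $C(a,z)$ and $C'(a,z)$ refer to $(g_0,b_0)$. *Transition $(a,z)$* is the pair formed by $C(a,z)$ and the law of $C'(a,z)$.

**LEMMA A2.** *Let Assumptions Y, S and W hold, and let $\varepsilon_0\in\operatorname{supp}\varepsilon_t$. Then $(g_0,b_0)\in\Theta_0$. Every $(g,b)\in\Theta_0$ solves all transitions $(a,z)$ with $a>e^{z+\varepsilon_0}$. If $(g,b)\in\Theta$ satisfies (1) only for $Z_t$ in an open interval $I$, the same holds for $z\in I$.*

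**Proof.** On $\{A_t>0\}$, the law of $C_{t+1}$ given $(C_t,A_t)$ is that of $C'(a,z)$ at $(a,z)=(A_t,Z_t)$. If $\rho>0$, this is because $(C_t,A_t)$ determines $Z_t$ by Lemma A1. If $\rho=0$, it is because $C'(a,z)$ does not depend on $z$. Thus (1) says that $g(C(a,z))=\beta Eg(C'(a,z))$ for almost every $(a,z)$ with $a>0$. This holds for $(g_0,b_0)$. By (A.1), both sides are continuous, so the equation extends to the support of $(A_t,Z_t)$ in $\{a>0\}$.

The pair $(A_{t-1},Z_t)$ has support $[0,\infty)\times\mathbb R$. So the support of $(X_t,Z_t)$ contains every $(x,z)$ with $x\ge e^{z+\varepsilon_0}$. Take $x=a+C(a,z)$ and use the continuity of $\chi$. □

**LEMMA A3.** *Let Assumptions Y and S hold and let $(X_t,Z_t)$ be stationary. Assumption W holds if $\varepsilon_t$ has support $\mathbb R$. It also holds if $\rho<1$ and $c^\gamma g_0(c)$ is nonincreasing for some $\gamma>0$.*

**Proof.** Let $\mathcal A$ be the support of $A_t$, and put $\sigma(x,z)=x-\chi(x,z)\le x/R$. Then $\sigma(Ra+e^{z+\varepsilon_0},z)\in\mathcal A$ for all $a\in\mathcal A$, $z\in\mathbb R$ and $\varepsilon_0\in\operatorname{supp}\varepsilon_t$.

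Suppose $a=\min\mathcal A>0$ and let $z\to-\infty$. Saving tends to $a$ and consumption to $(R-1)a$. The Euler equality and (A.1) give $g_0((R-1)a)\le\beta_0g_0((R-1)a)$, which is false. So $0\in\mathcal A$, and $\mathcal A$ contains every value $\sigma(e^{z+\varepsilon_0},z)$. By continuity, it remains to show that these values are unbounded.

In the first case, fix $z$ and let $\varepsilon_0\to\infty$. Lemma A1 shows that saving is unbounded. In the second case, fix $\varepsilon_0$ and suppose that saving is at most $\bar a$ for all $z$. For some constant $\ell$ and all large $z$, we have $C'\le\ell e^{\rho z}$ with probability at least $1/2$. Hence $g_0(e^{z+\varepsilon_0}-\bar a)\ge\beta_0g_0(\ell e^{\rho z})/2$. This fails as $z\to\infty$, because $\rho<1$ and $c^\gamma g_0(c)$ is nonincreasing. □

## B. MAIN PROOFS

**Proof of Theorem 1.** The Kuhn–Tucker condition gives $g_0(\chi_{n+1}(x))\le g_0(x)+\Psi_{\chi_n}(0)$. Hence $\Psi_{\chi_{n+1}}(0)\le\beta_0Eg_0(Y)+\beta_0\Psi_{\chi_n}(0)$, and so $\Psi(0)<\infty$. Also $\Psi(0)\le\beta_0g_0(0+)$. Thus $x^*=g_0^{-1}(\Psi(0))$ is well defined, and $\chi(x)=x$ exactly when $x\le x^*$. By Lemma A1, $\chi$ is a homeomorphism of $(0,\infty)$.

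*Necessity.* Let $(g,b)\in\Theta_0$ and $v=g\circ\chi$. By Lemma A2, $v=\beta Qv$ on $(x^*,\infty)$. Letting $x\downarrow x^*$ gives $g(x^*)=\beta Ev(Y)$, which is therefore finite. For $x\le x^*$ we have $Qv(x)=Ev(Y)$. So

$$\lambda:=v-\beta Qv=(g-g(x^*))^+$$

has the stated properties. Since $Q^nv\le Ev(Y)$ for $n\ge1$, iterating $v=\lambda+\beta Qv$ gives (2). In particular, $v_0=g_0\circ\chi$ has this form for some $\lambda_0$.

*Sufficiency.* Given $b$ and $\lambda$, let $v$ be the series in (2). For $k\ge1$, $Q^k\lambda$ is continuous, nonincreasing and at most $E\lambda(Y)$. So $v$ is continuous and $v=\lambda+\beta Qv$.

Let $X_k(x)$ be cash on hand after $k$ periods starting from $x$, with the same income draws for all $x$. It is nondecreasing in $x$ and tends to infinity with $x$. Since $v(x)=\sum_k\beta^kE\lambda(X_k(x))$, dominated convergence gives $v(\infty)=0$.

Let $x<x'$. Because $v_0(x)>v_0(x')$, there is a $k$ for which $\lambda_0(X_k(x))>\lambda_0(X_k(x'))$ with positive probability. This event is $\{X_k(x)<\min(X_k(x'),x^*)\}$, and on it the same strict inequality holds for $\lambda$. So $v$ is strictly decreasing, and $g=v\circ\chi^{-1}$ lies in $\mathcal G$ after scaling. The identity $v=\lambda+\beta Qv$ shows that $\chi$ satisfies the Kuhn–Tucker condition for $(g,b)$. In particular, (1) holds.

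*Same consumption function.* Compute $\chi_n$ and $\Psi_{\chi}$ now under $(g,b)$. Since $\chi$ is a fixed point, $\chi_n\ge\chi$. We claim that $g(\chi)-g(\chi_n)\le\beta^ng(x^*)$. This is clear for $n=0$. If $\chi_{n+1}(x)>\chi(x)$, then $\chi(x)<x$. With $a=x-\chi_{n+1}(x)$, we get $g(\chi(x))\le\Psi_\chi(a)$ and $g(\chi_{n+1}(x))\ge\Psi_{\chi_n}(a)$. Subtracting proves the claim by induction. Hence $\chi_n\to\chi$. □

**Proof of Theorem 2.** Define $S$ by (4). It is continuous and strictly increasing, $S(c)>c$, and $S^n(c)\to\infty$. The transition in Assumption V that ends at $c'$ must start at $S(c')$. Hence, on $(\underline c,\infty)$,

$$g_0\circ S=\beta_0g_0,\qquad g\circ S=\beta g.$$

Put $\theta=\log\beta/\log\beta_0>0$ and $k=g/g_0^\theta$. Then $k$ is positive and continuous, and $k\circ S=k$.

Choose $c_1>\underline c$ so that Assumption N applies to all $c\ge c_1$. The forward orbit of any $c>\underline c$ meets $S^n([c_1,S(c_1)])$ for some $n$. So every value of $k$ on $(\underline c,\infty)$ is taken on $[c_1,S(c_1)]$. In particular, $k$ attains its minimum and maximum there.

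For the transition from $c\ge c_1$ in Assumption N, the Euler equation for $(g,b)$ reads

$$k(c)=E[M^\theta k(C')],\tag{B.1}$$

where $M$ is bounded, nondegenerate and has mean one. If $\theta>1$, then $EM^\theta>1$, and (B.1) fails at a minimizer of $k$. If $\theta<1$, then $EM^\theta<1$, and (B.1) fails at a maximizer. Hence $\theta=1$ and $b=b_0$.

Let $c\ge c_1$ be any maximizer. By (B.1) and continuity, $k$ is maximal on the whole support of $C'$. This support is an interval, and $M$ takes values on both sides of one. So the point $c'$ at which $M=1$ lies in its interior. This point satisfies $S(c')=c$. Since $k\circ S=k$, the function $k$ is maximal on a neighborhood of $c$. The set of maximizers is thus nonempty, open and closed in $[c_1,\infty)$. So $k$ is constant. □

**LEMMA B1.** *Let Assumptions Y and S hold with $\rho>0$. Put $\chi_-(x)=\lim_{z\to-\infty}\chi(x,z)$ and $\chi_-(0)=0$, and let $a_0\ge0$. Suppose that $(g,b)\in\Theta$ solves the transitions $(a,z)$ for each $a>a_0$ and all sufficiently low $z$. Suppose that it also solves the transitions $(a,0)$ for all sufficiently large $a$. Then $b=b_0$, and $g$ is proportional to $g_0$ on $(\chi_-(Ra_0),\infty)\supseteq(Ra_0,\infty)$.*

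**Proof.** The limit $\chi_-$ exists by monotonicity. It is 1-Lipschitz and lies between $(1-1/R)x$ and $x$. We apply Theorem 2 with $\underline c=\chi_-(Ra_0)$.

Fix $a>a_0$ and let $z\to-\infty$. Since $\rho>0$ and $\chi$ is 1-Lipschitz in $x$,

$$C'(a,z)\to\chi_-(Ra)\quad\text{a.s.}\tag{B.2}$$

By (A.1) and dominated convergence, $C(a,z)$ has a finite positive limit. The values $\chi_-(Ra)$ with $a>a_0$ cover $(\underline c,\infty)$. So Assumption V holds.

Next, $C(a,0)$ is continuous and tends to infinity with $a$, so it takes all large values. For each value of $\varepsilon$, $C'(a,0)$ is continuous and nondecreasing in $\eta$, with limits $\chi_-(Ra)$ and $\infty$. Its support is therefore $[\chi_-(Ra),\infty)$, which lies in $(\underline c,\infty)$ for large $a$. So Assumption N holds. □

**Proof of Theorem 3.** Part (i) follows from Lemmas A2 and B1 with $a_0=0$.

For (ii), put $\tilde\Psi(a,z)=\beta Eg(C'(a,z))$ and $\varphi=g\circ g_0^{-1}$. By Lemma A2,

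$$\tilde\Psi(a,z)=\varphi(\Psi(a,z))\qquad\text{for }a>a_0,\ z\in I.\tag{B.3}$$

For each $a>0$, both $\Psi(a,\cdot)$ and $\tilde\Psi(a,\cdot)$ are Gaussian convolutions of bounded functions, evaluated at $\rho z$. They are therefore real analytic on $\mathbb R$. The function being convolved is nonincreasing and nonconstant, so $\partial_z\Psi<0$ everywhere.

Fix $z_1\in I$ and let $\bar m=\sup_{a>a_0}\Psi(a,z_1)$. Every $m\in(0,\bar m)$ equals $\Psi(a,z_1)$ for some $a>a_0$. Near $m$, (B.3) gives $\varphi=\tilde\Psi(a,\cdot)\circ\Psi(a,\cdot)^{-1}$. So $\varphi$ is analytic on $(0,\bar m)$.

For all large $a$, (A.1) gives $\Psi(a,z)<\bar m$ for every $z\in\mathbb R$. For such $a$, both sides of (B.3) are analytic in $z$ on $\mathbb R$, so they agree everywhere. Lemma B1 now gives $b=b_0$, and $\varphi(m)=\ell m$ near zero for some $\ell>0$. By analyticity, $\varphi(m)=\ell m$ on $(0,\bar m)$.

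Hence $\tilde\Psi(a,z)=\ell\Psi(a,z)$ for all $a>a_0$ and all $z\in I$ with $z>z_1$. By analyticity in $z$, this holds for all $z$. Letting $z\to-\infty$ and using (B.2) gives $g=\ell g_0$ at $\chi_-(Ra)$ for every $a>a_0$. These points cover $(Ra_0,\infty)$. □

**Proof of Theorem 4.** The function $\varphi=g\circ g_0^{-1}$ is positive, continuous and increasing. At a transition from $c$, with $m=g_0(c)$,

$$\varphi(m)=\beta E\varphi(mM/\beta_0).$$

All transitions used below have $M\le K$.

*A comparison principle.* Let $\theta>0$, and let $U=[\bar m,K\bar m/\beta_0]$ lie in the range of $g_0$. Suppose that each $m<\bar m$ has a transition with $\beta\beta_0^{-\theta}EM^\theta\le1$. We claim that $\varphi(m)\le\ell m^\theta$ for $m\le\bar m$, where $\ell=\max_U\varphi(m)/m^\theta$.

Indeed, $h(m)=\varphi(m)-\ell m^\theta$ is bounded on $(0,K\bar m/\beta_0]$ and nonpositive on $U$. For $m<\bar m$ it satisfies $h(m)\le\beta Eh(mM/\beta_0)$. So $\sup h^+\le\beta\sup h^+$, which forces $h\le0$. If instead $\beta\beta_0^{-\theta}EM^\theta\ge1$, the same argument gives $\varphi(m)\ge\ell m^\theta$ with $\ell=\min_U\varphi(m)/m^\theta$.

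*Part (i).* The functions $\theta\mapsto\beta\beta_0^{-\theta}EM_\pm^\theta$ are log-convex. They equal $\beta<1$ at zero and $\beta/\beta_0$ at one, and they tend to infinity. So each equals one at a unique $\theta_\pm>0$. Since $M_-\le_{cx}M_+$ and their laws differ, strictly convex functions have strictly larger expectation under $M_+$. Take $\bar m$ small.

If $\beta<\beta_0$, then $\theta_\pm>1$, and strict convexity gives $\theta_+<\theta_-$. The safer transitions give $\varphi(m)\le\ell m^{\theta_-}$, and the riskier ones give $\varphi(m)\ge\ell'm^{\theta_+}$, with $\ell,\ell'>0$. These bounds conflict as $m\to0$.

If $\beta>\beta_0$, then $\theta_\pm<1$, and strict concavity gives $\theta_+>\theta_-$. Now $\ell m^{\theta_-}\le\varphi(m)\le\ell'm^{\theta_+}$, which is again impossible. So $\beta=\beta_0$.

*Part (ii).* If $m$ is a value of $g_0$, then so is some number at least $m/\beta_0$. Hence $g_0$ has range $(0,\infty)$. Put $h(u)=e^{-u}\varphi(e^u)$, $\delta=-\log\beta_0$ and $w=\delta+\log K$. By the comparison principle with $\theta=1$, the values of $h$ on $(-\infty,u]$ lie between its minimum and maximum on $[u,u+w]$.

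Since $P(M\ge1)\ge\iota^2$, we have $\varphi(m)\ge\beta_0\iota^2\varphi(m/\beta_0)$. Together with the monotonicity of $\varphi$, this bounds the ratio of the maximum to the minimum of $h$ on $[u,u+w]$, uniformly in $u$. For $u\ge0$ the minimum is at most $h(0)$, so $h$ is bounded. Let $h^*=\sup h$ and $h_*=\inf h$. As $u\to\infty$, the maximum and minimum on $[u,u+w]$ tend to $h^*$ and $h_*$.

Both $p=h^*-h$ and $p=h-h_*$ are nonnegative and satisfy

$$p(u)=E[Mp(u+\delta+\log M)]\ge\iota e^{-\iota}\int_{-\iota}^{\iota}p(u+\delta+t)\,dt.$$

Iterate this $j\ge2$ times, with $j\iota>w+1$. For some $q>0$, we obtain $p(u)\ge q\int_{-w-1}^{w+1}p(u+j\delta+t)\,dt$. When $|u-u'|\le w$, the two ranges of integration share an interval of length one. Hence

$$(h^*-h(u))+(h(u')-h_*)\ge q(h^*-h_*).$$

The left side can be made arbitrarily small. So $h$ is constant and $g=g_0$. □

**Proof of Theorem 5.** Consider two structures with the same observable distribution and with marginal utilities $g_0$ and $g$. Let $q_0(\tau)$ and $q(\tau)$ be their quantile functions of $B$ given $(A_{t-1},Z_{t-1})=(a,z)$.

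Given $(a,z)$, $B$ is independent of $(X_t,Z_t)$. By Lemma A1, consumption is nonincreasing in $B$. Two nonincreasing functions of a uniform variable $\tau$ that have the same law agree almost everywhere. By Fubini's theorem, for almost every $(a,z,\tau)$, the consumption functions of $(g_0,q_0(\tau))$ and $(g,q(\tau))$ agree almost surely under the conditional law of $(X_t,Z_t)$. By continuity and the support assumptions, they agree on $(Ra,\infty)\times\mathbb R$.

A transition $(a',z')$ of $(g_0,q_0(\tau))$ with $a'>a$ involves only cash on hand above $Ra$, both now and next period. So $(g,q(\tau))$ solves all these transitions. Lemma B1 gives $q(\tau)=q_0(\tau)$ and shows that $g$ is proportional to $g_0$ on $(Ra,\infty)$. Since $a$ can be taken arbitrarily small, $g=g_0$. □

**Proof of Theorem 6.** The operator $T_\kappa$ has a Lipschitz kernel that is bounded above and away from zero. By Jentzsch's theorem (Schaefer, 1974, Chap. V), $r(\kappa)$ is a simple eigenvalue of $T_\kappa$ and of its adjoint. It has positive eigenfunctions, and no other eigenvalue does. These eigenfunctions are Lipschitz and bounded away from zero. Since $T_01=1$ and (5) holds, $r(0)=r(\kappa_0)=1$.

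Let $h_1,h_2$ be the positive eigenfunctions for $\kappa_1,\kappa_2$. For $\alpha\in(0,1)$, put $h=h_1^\alpha h_2^{1-\alpha}$. Hölder's inequality gives

$$T_{\alpha\kappa_1+(1-\alpha)\kappa_2}h\le r(\kappa_1)^\alpha r(\kappa_2)^{1-\alpha}h.$$

Pairing with the adjoint eigenfunction shows that $\log r$ is convex.

Finally, $M=e^{\kappa_0L}g_0(F)/g_0(C)$ is nondegenerate given $C$. So $T_{\kappa_0/2}\,g_0^{1/2}=g_0^{1/2}E[M^{1/2}\mid C]<g_0^{1/2}$, and $r(\kappa_0/2)<1$. A convex function that is negative between two zeros has no other zero. □

**Proof of Theorem 7.** Norms are those of $L^2(P_C)$, and $E_n$ denotes a sample mean. Let $V_J$ be the space of step functions on the cells. For a Lipschitz function $h$, let $h_J\in V_J$ consist of its cell averages, so that $\sup|h_J-h|=O(1/J)$.

*Consistency.* With probability tending to one, all entries of $\hat T_\kappa$ are positive, and all cell frequencies are within a factor of two of their probabilities. Fix $\kappa$ and let $h$ be the positive eigenfunction of $T_\kappa$. Chebyshev's inequality, a union bound and $J^2/n\to0$ give $\max|\hat T_\kappa h_J-r(\kappa)h_J|\to_p0$. Now $\hat r(\kappa)$ lies between the smallest and largest values of $\hat T_\kappa h_J/h_J$. So $\hat r(\kappa)\to_pr(\kappa)$.

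As in Theorem 6, $\log\hat r$ is convex and vanishes at zero. Since $\log r$ changes sign at $\kappa_0$, $\log\hat r$ has exactly one positive zero with probability tending to one, and $\hat\kappa\to_p\kappa_0$.

*Eigenfunctions.* Define

$$\Gamma_\kappa(u,h)=E[u(C)\{e^{\kappa L}h(F)-h(C)\}],$$

and let $\hat\Gamma_\kappa$ be its sample version. Expand in the orthonormal basis of scaled cell indicators and sum the variances. This gives two bounds, uniformly for bounded $\kappa$:

(a) The supremum of $|\hat\Gamma_\kappa-\Gamma_\kappa|$ over unit vectors $u,h\in V_J$ is $O_P(J/\sqrt n)=o_P(1)$.

(b) If one argument is a uniformly bounded nonrandom function, the supremum over unit vectors of $V_J$ in the other is $O_P(\sqrt{J/n})$.

We have $\hat\Gamma_{\hat\kappa}(\cdot,\hat g)=0$ on $V_J$. The left Perron vector gives a positive $\hat s\in V_J$ with $\hat\Gamma_{\hat\kappa}(\hat s,\cdot)=0$ on $V_J$. Scale it so that $\int_D\hat s=\int_Ds$.

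By compactness, $T_{\kappa_0}-I$ and its adjoint are bounded below on $\{h:\int_Dh=0\}$, because this subspace meets their null spaces only at zero. Since the kernel is Lipschitz, projecting the range of $T_{\kappa_0}$ or of its adjoint on $V_J$ changes the operator by $O(1/J)$ in norm. Combine this with (a) and consistency. For some $\ell>0$, with probability tending to one,

$$\sup_{u\in V_J,\ \|u\|=1}|\hat\Gamma_{\hat\kappa}(u,h)|\ge\ell\|h\|\qquad\text{for all }h\in V_J\text{ with }\textstyle\int_Dh=0.$$

The same bound holds with the arguments exchanged. Write $g_J=(g_0)_J$, and apply these bounds to $\hat g-g_J$ and $\hat s-s_J$. By (b),

$$\|\hat g-g_J\|+\|\hat s-s_J\|=O_P(|\hat\kappa-\kappa_0|+n^{-1/3}).\tag{B.4}$$

*Expansion.* We have

$$0=\hat\Gamma_{\hat\kappa}(\hat s,g_J)=(\hat\Gamma_{\hat\kappa}-\hat\Gamma_{\kappa_0})(\hat s,g_J)+\hat\Gamma_{\kappa_0}(\hat s-s_J,g_J)+\hat\Gamma_{\kappa_0}(s_J,g_J).$$

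The first term is $(\hat\kappa-\kappa_0)(\Delta+o_P(1))$, where $\Delta=E[\omega ML]$. By (b) and (B.4), the second is $O_P(n^{-1/3}|\hat\kappa-\kappa_0|+n^{-2/3})$. The third has mean $\Gamma_{\kappa_0}(s_J-s,g_J-g_0)=O(J^{-2})$. Its summands differ from $\omega(M-1)$ by $O(1/J)$, so it equals $E_n[\omega(M-1)]+o_P(n^{-1/2})$.

It remains to compute $\Delta$. The identity $\Gamma_{\kappa_0}(s,g_0\log g_0)=0$ and $E[M\mid C]=1$ give $E[\omega M\log g_0(F)]=E[\omega M\log g_0(C)]$. Since $\log M=\kappa_0L+\log g_0(F)-\log g_0(C)$, it follows that $\kappa_0\Delta=E[\omega M\log M]$. This is positive by Jensen's inequality. Hence

$$\sqrt n(\hat\kappa-\kappa_0)=-\frac{\kappa_0\sqrt n\,E_n[\omega(M-1)]}{E[\omega M\log M]}+o_P(1).$$

The central limit theorem and the delta method give the limit of $\hat b$. The rate for $\hat g$ follows from (B.4). □
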